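# Generic Identification of Nonparametric Regression with One Nonlinear Confounder and No Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $x=\Lambda(u+w)$, $y=g(x)+\psi(u)+\xi$, in which only $(x,y)$ is observed and $u,w,\xi$ are independent. The three functions and the three latent distributions are all unknown. We assume that $\Lambda$ and $\psi$ are smooth, that $\Lambda$ is increasing, that $u$ and $w$ have smooth positive densities, that $\psi(u)$ has light tails, and that $\psi$ is either zero or not affine, together with mild regularity conditions. We show that $g$ is then point identified, unless $\psi$ is a diffeomorphism of the real line and the log density of $w$ solves an algebraic differential equation of order at most 37 on some interval. If that log density is nowhere affine, failure also requires $\psi$ and the log density of $u$ to solve such equations. The possible exceptions have dimension at most 37 in any family of trigonometric perturbations of one of these functions. No instrument, proxy or sign restriction is used. We also give a consistent estimator and a valid confidence set over compact classes of structures.

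*Keywords*: Control function, Latent instrument, Omitted variable, Structural error projection

*JEL Classification*: C14, C26, C36

## 1 Introduction

An endogenous regressor usually has some exogenous variation, even when the researcher cannot observe its source. This paper asks whether the existence of such variation can identify a nonparametric structural function.

Suppose that

$$y=g(x)+\varepsilon,\qquad \mathbb E[\varepsilon]=0,\qquad m(x)=\mathbb E[\varepsilon\mid x].\tag{1.1}$$

Dong, Gao, Linton and Peng (2026) take $g$ to be linear and write $\varepsilon=m(x)+e$. If $m$ lies in a known subspace $\mathcal S$ that excludes the linear index, projecting $x$ off $\mathcal S$ gives a valid instrument. They point out that selecting $\mathcal S$ by its fit to the outcome does not deliver identification. When $g$ is unrestricted the difficulty is greater, because $\mathbb E[y\mid x]=g(x)+m(x)$ then says nothing about $m$.

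We use the other half of their decomposition. The residual $e$ equals $y-\mathbb E[y\mid x]$, so its joint distribution with $x$ is known whatever $g$ may be. We show that this distribution generically determines $m$ in the model

$$x=\Lambda(v),\qquad v=u+w,\qquad \varepsilon=\psi(u)+\xi,\tag{1.2}$$

under the smoothness, support, tail and nonlinearity conditions of Assumption 2.1. Here $u$ is a scalar confounder, $w$ is an unobserved instrument, and $\xi$ is noise. They are mutually independent, and nothing in (1.1)–(1.2) is parametric.

Three lines of earlier work are close to ours. The first identifies linear models through non-Gaussianity, beginning with Reiersøl (1950). Lewbel, Schennach and Zhang (2024) treat (1.1)–(1.2) with $g$, $\psi$ and $\Lambda$ all linear; see also Ebbes et al. (2005) and Hoyer et al. (2008). The second allows a nonlinear $\psi$ but no effect of $x$ on $y$. Schennach and Hu (2013) identify that model, with $g=0$ and $\Lambda$ the identity, outside an explicit parametric family, and Janzing et al. (2009) study it as a model of pure confounding. The third allows a nonlinear $g$ but no confounder, and identifies the causal direction outside the solutions of a differential equation (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). To our knowledge, the literature does not separate an unknown $g$ from an unknown nonlinear $\psi$ using $(x,y)$ alone.

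Other methods bring in further information. Control functions require the instrument to be observed (Newey, Powell and Vella, 1999). The methods of Rigobon (2003), Lewbel (2012) and Park and Gupta (2012) are built around a parametric outcome equation. Recent results use an auxiliary variable (Tian and Zhi, 2026) or a proxy for the confounder (Vollmer, Pfister and Weichwald, 2026).

Under Assumption 2.1, our contributions are the following.

**a**: We prove that $g$ and $m$ are point identified unless the latent components solve algebraic differential equations of bounded order (Theorem 2.1).

**b**: We show that these possible exceptions have bounded dimension (Theorem 2.2).

**c**: We recover the nuisance space from the residual, show that exogeneity is testable with $g$ unrestricted, and treat several regressors that share one confounder (Corollaries 2.1 and 2.2).

**d**: We obtain consistent estimation and finite-sample coverage over compact classes (Theorem 3.1).

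Section 2 treats identification, Section 3 treats estimation and inference, and Section 4 concludes. The Appendix proves Theorem 2.1.

Throughout, "smooth" means infinitely differentiable, and intervals are open and nonempty. We write $f_a$ and $\phi_a$ for the density and the characteristic function of a random variable $a$. The letters $u,w,v$ also denote real arguments.

## 2 Model Identification

### 2.1 Economic interpretation

**Example 2.1.1**: Omitted ability. Let $x$ be a continuous measure of schooling, $u$ ability, and $w$ an unrecorded cost shock. Schooling is an unknown increasing function of their sum. Both the return to schooling $g$ and the return to ability $\psi$ may be nonlinear.

**Example 2.1.2**: Errors in variables. Let $u$ be a firm's true quality and $x$ a noisy rating on an arbitrary scale. Demand may respond to quality through $\psi$ and to the published rating through $g$. The classical measurement error model assumes that the second channel is absent.

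**Example 2.1.3**: Copula corrections. If $u,w,\xi$ are normal and $\psi$ is linear, then $(x,\varepsilon)$ has the Gaussian copula used by Park and Gupta (2012). In that case $e$ is independent of $x$, and an unrestricted $g$ is not identified. Remark 2.2 shows that almost every small trigonometric perturbation of $\psi$, of high enough degree, gives an identified structure.

### 2.2 Identification of the structural function

A *structure* consists of $g,\Lambda,\psi$ and the distributions of $u,w,\xi$.

**Assumption 2.1.**

(i) The variables $u,w,\xi$ are mutually independent, $\mathbb E[\psi(u)]=\mathbb E[\xi]=0$, and $g$ is measurable with $\mathbb E|g(x)|<\infty$.

(ii) The densities $f_u$ and $f_w$ are smooth and positive on $\mathbb R$, $f_w$ is bounded, and $\phi_w$ does not vanish identically on any interval. The function $\Lambda$ is smooth with $\Lambda'>0$.

(iii) Either $\psi\equiv0$, or $\psi$ is smooth with finitely many critical points. For some $\eta>0$, $\mathbb E\exp(|\psi(u)|^{1+\eta})<\infty$.

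(iv) Either $\psi\equiv0$, or $\psi$ is not affine.

We call $g$ *identified* if every structure that satisfies Assumption 2.1 and generates the same distribution of $(x,y)$ has the same $g(x)$ almost surely. Such a structure is called a *rival*, and its components carry tildes.

**Remark 2.1.** (a) The function $g$ may be discontinuous, $x$ may be bounded or heavy tailed, and $\xi$ may have any distribution with mean zero.

(b) Condition (iv) cannot be dropped. Let $u,w$ be centred normal and $\psi(u)=\gamma u$. Since $\gamma u=\gamma\Lambda^{-1}(x)-\gamma w$, exchanging the roles of $u$ and $w$ replaces $g$ by $g+\gamma\Lambda^{-1}$.

(c) The support and tail conditions cannot both be dropped. If $u,w$ are gamma variables with a common scale, then $u/v$ is independent of $v$ (Lukacs, 1955). The confounding term $\log u=\log v+\log(u/v)$ can then be absorbed into $g$ and $\xi$.

**Definition 2.1.** A smooth function $\varphi:\mathbb R\to\mathbb R$ is *special* if there is a nonzero polynomial $Q$ with integer coefficients such that

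$$Q\big(\varphi'(t),\varphi''(t),\dots,\varphi^{(37)}(t)\big)=0$$

for all $t$ in some interval.

We now state the main result. Its proof is in the Appendix.

**Theorem 2.1.** *Let Assumption 2.1 hold, together with at least one of the following conditions.*

*(a) $\psi$ is not a diffeomorphism of $\mathbb R$; that is, it is bounded on at least one side or has a critical point.*

*(b) $\log f_w$ is not special.*

*(c) $\log f_w$ is affine on no interval, and at least one of $\psi$ and $\log f_u$ is not special.*

*Then:*

*(1) The functions $g$ and $m$ and the distribution of $\xi$ are identified.*

*(2) If $\psi$ is a diffeomorphism of $\mathbb R$, the whole structure is identified up to the change of units $(u,w)\mapsto(cu+c_1,cw+c_2)$ with $c>0$.*

*(3) If there is no $c>0$ with $\phi_\xi(t)=O(e^{-ct^2})$, then (1) and (2) remain true when rivals may violate Assumption 2.1(iv).*

Conditions (a)–(c) concern the true structure only. Rivals need not satisfy them, and need not be close to the truth. The next result shows that special functions are rare.

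**Theorem 2.2.** *Let $\varphi$ be any smooth function, and for $\vartheta\in\mathbb R^{2J}$ put*

$$\varphi_\vartheta(t)=\varphi(t)+\sum_{j=1}^J\big(\vartheta_{2j-1}\cos jt+\vartheta_{2j}\sin jt\big).$$

*For every $J$, the set of $\vartheta$ for which $\varphi_\vartheta$ is special has Hausdorff dimension at most 37. In particular, it is Lebesgue null when $J\ge19$.*

**Remark 2.2.** (a) Take any structure satisfying Assumption 2.1 with $\mathbb Ee^{c|w|}<\infty$ for some $c>0$. Perturbing $\log f_w$ as in Theorem 2.2 and renormalizing preserves the assumption, since $\phi_w$ remains analytic. For $J\ge19$, almost every such perturbation is identified.

(b) Take $u,w$ normal, $J\ge19$, and $\psi$ equal to $\varphi_\vartheta$ with $\varphi(t)=t$, recentred. Condition (c) of Theorem 2.1 gives identification for almost every small $\vartheta$.

(c) By Hölder's theorem, the gamma function solves no algebraic differential equation. Hence $f_w(t)\propto1/\Gamma(1+t^2)$ satisfies condition (b), and gives identification for every admissible $f_u$, $\psi$, $\Lambda$ and $\xi$.

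(d) Familiar functions, such as the normal and logistic log densities, are special. Theorem 2.1 does not decide the case in which $\psi$ is a diffeomorphism and all three functions are special. The number 37 comes from a crude count and is not claimed to be sharp.

We now return to the structural error projection.

**Corollary 2.1.** *Let Assumption 2.1 hold and put $e=y-\mathbb E[y\mid x]$.*

*(1) The residual $e$ is independent of $x$ if and only if $\psi\equiv0$.*

*(2) Under any of conditions (a)–(c), the distribution of $(x,e)$ determines $m$, and hence the smallest nuisance space $\mathcal S=\operatorname{span}\{m\}$.*

*(3) If, in addition, $\mathbb E[x^2]<\infty$ and $m$ is not affine, then*

$$z=x-\mathbb E[x]-\frac{\mathbb E[x\,m(x)]}{\mathbb E[m^2(x)]}\,m(x)$$

*is an identified function of $x$ with $\mathbb E[z\varepsilon]=0$ and $\mathbb E[zx]>0$.*

The variable $z$ is the constructed instrument of Dong, Gao, Linton and Peng (2026). Here it is obtained without specifying $\mathcal S$ in advance.

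**Corollary 2.2.** *Consider $y=g(x_1,\dots,x_d)+\psi(u)+\xi$ and $x_j=\Lambda_j(\pi_j(u)+w_j)$, where $u,w_1,\dots,w_d,\xi$ are mutually independent and each $\pi_j$ is an unknown smooth diffeomorphism of $\mathbb R$. Suppose that the moment conditions of Assumption 2.1(i) hold, and that $(\pi_j(u),w_j,\Lambda_j,\psi\circ\pi_j^{-1})$ satisfies Assumption 2.1(ii)–(iv) for each $j$. If $\psi$ is not a diffeomorphism of $\mathbb R$, or if no $\log f_{w_j}$ is special, then $g$ is identified among such structures.*

We close this section with the three short proofs.

*Proof of Theorem 2.2.* Let $\varphi_\vartheta$ be special. Among all polynomials and intervals as in Definition 2.1, choose a pair in which $Q$ has least total degree. Let $\varphi_\vartheta^{(k)}$ be the highest derivative appearing in $Q$. By minimality, the partial derivative of $Q$ in this variable is nonzero at some point $t$ of the interval.

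Differentiating the equation repeatedly shows that all higher derivatives at $t$ lie in the field $\mathbb Q(\varphi'_\vartheta(t),\dots,\varphi_\vartheta^{(k)}(t))$. This field has transcendence degree at most $k-1\le36$. Hence

$$\mathbf d=\big(\varphi_\vartheta'(t),\dots,\varphi_\vartheta^{(2J)}(t)\big)$$

lies in one of the countably many real algebraic sets that are defined over $\mathbb Q$ and have dimension at most 36.

The derivatives of the $2J$ trigonometric terms form a fundamental system of a linear differential equation, so their Wronskian never vanishes. Thus $\vartheta$ is a fixed smooth function of $(t,\mathbf d)$. Smooth maps and countable unions do not increase Hausdorff dimension, and the bound $1+36$ follows. ∎

*Proof of Corollary 2.1.* (1) If $\psi\equiv0$, then $e=\xi$. Conversely, suppose that $e$ is independent of $x$. Keep $\Lambda,f_u,f_w$, and take $\tilde g(x)=\mathbb E[y\mid x]$, $\tilde\psi\equiv0$ and $\tilde\xi$ distributed as $e$. This is a rival. By Lemma A.1, which does not use (a)–(c), $\psi(u)$ is degenerate given $x$. Since $u$ has a positive conditional density, $\psi\equiv0$.

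(2) Suppose two structures give the same distribution of $(x,e)$. Replace their structural functions by $-m$ and $-\tilde m$. They are now rivals, so $m=\tilde m$ by Theorem 2.1.

(3) The variable $z$ is the residual from projecting $x$ on $1$ and $m(x)$, and it is nonzero because $m$ is not affine. Thus $\mathbb E[z\varepsilon]=\mathbb E[z\,m(x)]=0$ and $\mathbb E[zx]=\mathbb E[z^2]>0$. ∎

*Proof of Corollary 2.2.* Condition on all regressors except $x_j$. This multiplies $f_u$ by a bounded, positive, smooth function, and leaves $w_j$ and $\xi$ independent with unchanged distributions. After recentring $\psi$ and $\tilde\psi$, Theorem 2.1 applies for almost every value of the conditioning variables. It shows that $g-\tilde g$ does not depend on $x_j$. The regressors have a positive density on a product of intervals, so $g-\tilde g$ is almost surely constant. Its mean is zero. ∎

## 3 Estimation and Inference

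Once identification is available, a standard minimum distance argument gives consistency. For distributions $P,P'$ on $\mathbb R^2$, let

$$d^2(P,P')=\int|\phi_P(t)-\phi_{P'}(t)|^2\,d\Phi(t),$$

where $\Phi$ is the standard bivariate normal distribution. Write $P_n$ for the empirical distribution of $\{(x_i,y_i):1\le i\le n\}$. For a structure $\omega$, write $P_\omega$ for the distribution of $(x,y)$ and $g_\omega$ for the structural function.

**Assumption 3.1.** (i) The data are independent draws from $P_{\omega_0}$, with $\omega_0\in\Theta$. (ii) Every structure in $\Theta$ satisfies Assumption 2.1 and has $g$ continuous on $\mathbb R$. (iii) Every sequence in $\Theta$ has a subsequence converging to an element of $\Theta$, in the sense that $g,\Lambda,\psi$ converge locally uniformly and the distributions of $u,w,\xi$ converge weakly.

The set $\Theta$ may be infinite dimensional. Let $\hat\omega$ minimize $d(P_\omega,P_n)$ over $\Theta$ to within $1/n$. For $0<\alpha<1$ define

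$$\hat g=g_{\hat\omega},\qquad \mathcal C_n=\big\{g_\omega:\ \omega\in\Theta,\ d^2(P_\omega,P_n)\le1/(n\alpha)\big\}.$$

**Theorem 3.1.** *Let Assumption 3.1 hold.*

*(i) For every $n$, $\mathcal C_n$ contains $g_{\omega_0}$ with probability at least $1-\alpha$.*

*(ii) If $\omega_0$ satisfies one of conditions (a)–(c) of Theorem 2.1, then for every compact set $\mathcal X_0$ in the interior of the support of $x$,*

$$\sup_{g\in\mathcal C_n\cup\{\hat g\}}\ \sup_{x\in\mathcal X_0}|g(x)-g_{\omega_0}(x)|\to0\quad\text{almost surely.}$$

*Proof.* An empirical characteristic function has variance at most $1/n$ at each point. Hence $\mathbb E\,d^2(P_n,P_{\omega_0})\le1/n$, and Markov's inequality gives (i).

Almost surely $P_n$ converges weakly to $P_{\omega_0}$, so $d(P_n,P_{\omega_0})\to0$. On this event, consider any sequence $\omega_n\in\Theta$ with $d(P_{\omega_n},P_n)\to0$. Each subsequence has a further subsequence converging to some $\omega\in\Theta$. Along it, $P_{\omega_n}$ converges weakly to $P_\omega$ by the extended continuous mapping theorem. Hence $P_\omega=P_{\omega_0}$. Theorem 2.1 and continuity give $g_\omega=g_{\omega_0}$ on $\mathcal X_0$, which proves (ii). ∎

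## 4 Conclusions and Extensions

Under Assumption 2.1, and outside an exceptional set of bounded dimension, the projection residual determines the confounding function $m$. An instrument that is never observed then identifies a nonparametric structural function.

Several questions remain. We do not know whether any structure satisfying Assumption 2.1 is actually unidentified; deciding this requires the global solutions of equation (A.4) below. We have proved no rate of convergence and report no numerical evidence. Finally, the argument uses a single common confounder and an additive outcome equation, so it does not cover binary outcomes.

## Appendix: Proof of Theorem 2.1

The proof first removes the noise $\xi$. What remains is an identity in two variables between functions of one variable. We then show that a nontrivial solution leaves room for at most 36 algebraically independent Taylor coefficients.

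We use two facts about entire functions (Levin, 1996). If a quotient of entire functions of order at most $\rho$ is entire, it has order at most $\rho$. By Hadamard's theorem, a zero-free entire function of order at most $\rho$ is the exponential of a polynomial of degree at most $\rho$.

We also use an elementary observation.

(∗) If $u_0$ is a critical point of a smooth function $\psi$, the image under $\psi$ of a measure with positive continuous density has no bounded density near $\psi(u_0)$.

Indeed, an interval of length $\delta$ around $u_0$ is mapped into one of length $O(\delta^2)$.

### A.1 Removing the noise

Fix the true structure and a rival. Both $\Lambda$ and $\tilde\Lambda$ map onto the interior of the support of $x$. Hence $H=\tilde\Lambda^{-1}\circ\Lambda$ is an increasing diffeomorphism of $\mathbb R$. For $v\in\mathbb R$ and $\theta\in\mathbb C$, put

$$M(v,\theta)=\int e^{\theta\psi(u)}f_u(u)f_w(v-u)\,du,$$

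$$\tilde M(v,\theta)=H'(v)\int e^{\theta\tilde\psi(u)}f_{\tilde u}(u)f_{\tilde w}(H(v)-u)\,du.$$

Since $|\theta\psi|\le|\psi|^{1+\eta}+|\theta|^{1+1/\eta}$, both functions are continuous in $v$ and entire of finite order in $\theta$. At $\theta=0$ both equal the density of $v$, which is positive. Dividing by this density gives the conditional moment generating functions of $\psi(u)$ and $\tilde\psi(\tilde u)$ given $x=\Lambda(v)$.

It follows that

$$\Delta(v)=\tilde m(\Lambda(v))-m(\Lambda(v))$$

is continuous. It has mean zero and equals $g(x)-\tilde g(x)$ almost surely. Equating the two conditional characteristic functions of $y$ gives, for all real $v$ and $t$,

$$\phi_{\tilde\xi}(t)\,\tilde M(v,it)=\phi_\xi(t)\,e^{it\Delta(v)}M(v,it).\tag{A.1}$$

**Lemma A.1.** *For all $v$ and $\theta$, $\tilde M(v,\theta)=e^{\theta\Delta(v)}M(v,\theta)$. Moreover $\phi_{\tilde\xi}=\phi_\xi$. The same holds for a rival violating Assumption 2.1(iv), if $\xi$ satisfies the condition of Theorem 2.1(3).*

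*Proof. Step 1.* The function $R(\theta)=e^{-\theta\Delta(v)}\tilde M(v,\theta)/M(v,\theta)$ is meromorphic. By (A.1) it equals $\phi_\xi(t)/\phi_{\tilde\xi}(t)$ at $\theta=it$ for small real $t$. So it does not depend on $v$.

If $R$ had a pole at $\theta_0$, then $M(v,\theta_0)=0$ for every $v$. Taking Fourier transforms in $v$ would give

$$\phi_w(\sigma)\,\mathbb E\big[e^{i\sigma u+\theta_0\psi(u)}\big]=0\quad\text{for all real }\sigma.$$

By Assumption 2.1(ii), the second factor would vanish on a dense set, and hence everywhere. This is impossible, because $e^{\theta_0\psi}f_u\ne0$. Exchanging the structures shows that $R$ has no zeros either.

Therefore $R=e^h$ for a polynomial $h$, and

$$\tilde M(v,\theta)=e^{h(\theta)+\theta\Delta(v)}M(v,\theta),\qquad \phi_\xi(t)=e^{h(it)}\phi_{\tilde\xi}(t).\tag{A.2}$$

Since $R$ is positive on $\mathbb R$ and $R(0)=1$, we may take $h$ real with $h(0)=0$. The definition of $\Delta$ gives $h'(0)=0$.

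*Step 2.* For real $\theta$, put $D_\theta(t)=\operatorname{Re}h(\theta+it)-h(\theta)$, an even polynomial in $t$. We claim that $D_\theta(t)\to+\infty$ as $t\to\infty$ is impossible.

Suppose that it occurs. Then $D_\theta(t)\ge ct^2$ for some $c>0$ and all large $|t|$. By (A.2) and the bound $|\tilde M(v,\theta+it)|\le\tilde M(v,\theta)$,

$$|M(v,\theta+it)|\le e^{-D_\theta(t)}M(v,\theta).$$

Integrating $M(v,\theta+it)$ against $e^{i\sigma v}$ gives

$$|\phi_w(\sigma)|\,\Big|\mathbb E\big[e^{i\sigma u+(\theta+it)\psi(u)}\big]\Big|\le e^{-D_\theta(t)}\,\mathbb E\big[e^{\theta\psi(u)}\big].\tag{A.3}$$

For real $\sigma$ near zero, $\phi_w(\sigma)\ne0$. So the complex measure $\mathbb E[e^{i\sigma u+\theta\psi(u)};\,\psi(u)\in ds]$ has a Fourier transform that is $O(e^{-ct^2})$. By Fourier inversion it has a density $a_\sigma$ that is bounded on $\mathbb R$ and extends to an entire function of order at most 2.

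Take $\sigma=0$. By (∗), $\psi$ has no critical point. Since $a_0$ is entire and not identically zero, $\psi(\mathbb R)=\mathbb R$. Let $k=\psi^{-1}$. On the real line, $a_\sigma/a_0=e^{i\sigma k}$.

The logarithmic derivative of the meromorphic function $a_\sigma/a_0$ is therefore $i\sigma$ times a meromorphic extension of $k'$. At a zero or pole of $a_\sigma/a_0$, this extension would have a nonzero residue $\varrho$ with $i\sigma\varrho\in\mathbb Z$ for all small $\sigma$. That is impossible, so $a_\sigma/a_0$ is entire and zero-free.

By Hadamard's theorem, $k$ is a polynomial of degree at most 2. Being monotone on $\mathbb R$, it is affine. This contradicts Assumption 2.1(iv) and proves the claim.

*Step 3.* If the rival satisfies (iv), the same argument with the structures exchanged rules out $D_\theta(t)\to-\infty$. Then every $D_\theta$ is constant. Since $D_\theta''(0)=-h''(\theta)$, we get $h=0$.

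Suppose instead that $\xi$ satisfies the condition of Theorem 2.1(3). If $h$ had a nonzero even part, $D_0$ would be nonconstant, and so $D_0(t)\le-ct^2$ for large $|t|$ by Step 2. By (A.2), $|\phi_\xi(t)|\le e^{-ct^2}$ for large $|t|$, a contradiction. So $h$ is odd and $D_{-\theta}=-D_\theta$. Step 2 now rules out both signs, and again $h=0$. ∎

From here on, Assumption 2.1(iv) is used for the true structure only. Lemma A.1 says that, for every $v$, the variables $\psi(u)+\Delta(v)$ and $\tilde\psi(\tilde u)$ have the same conditional distribution given $x=\Lambda(v)$.

The first part of the next proof is the support argument of frontier models; see, for example, Ben-Moshe and Genesove (2025).

**Lemma A.2.** *If $\psi$ is not a diffeomorphism of $\mathbb R$, then $\Delta=0$. If $\psi$ is a diffeomorphism of $\mathbb R$, then so is $\tilde\psi$.*

*Proof.* The conditional density of $u$ is positive, so the conditional support of $\psi(u)$ is the closure of $\psi(\mathbb R)$ for every $v$. The same holds for the rival. If $\psi(\mathbb R)$ has a finite endpoint, $\Delta$ is therefore constant. Having mean zero, it vanishes.

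Otherwise both $\psi$ and $\tilde\psi$ map onto $\mathbb R$. Since $\tilde\psi$ has finitely many critical points, it is monotone near each end of the line, and so $|\tilde\psi(u)|\to\infty$ as $|u|\to\infty$. The conditional distribution of $\tilde\psi(\tilde u)$ thus has a continuous density away from the finitely many critical values of $\tilde\psi$.

If $\psi$ has a critical point $u_0$, then (∗) shows that $\psi(u_0)+\Delta(v)$ is one of these critical values for every $v$. By continuity $\Delta$ is constant, and hence zero. If $\psi$ has no critical point, the common conditional distribution has a continuous density. By (∗), $\tilde\psi$ has no critical point either. ∎

### A.2 A functional equation

Suppose from now on that $\psi$ and $\tilde\psi$ are diffeomorphisms of $\mathbb R$. Put

$$K=\tilde\psi^{-1},\quad A=\log\frac{f_u}{|\psi'|},\quad \tilde A=\log\big((f_{\tilde u}\circ K)\,|K'|\big),\quad B=\log f_w,\quad \tilde B=\log f_{\tilde w},\quad C=\log H'.$$

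By Lemma A.1, the two conditional densities agree. For all $(u,w)\in\mathbb R^2$ this reads

$$A(u)+B(w)=\tilde A(s)+\tilde B(r)+C(v),\tag{A.4}$$

where

$$v=u+w,\qquad s=\psi(u)+\Delta(v),\qquad r=H(v)-K(s).$$

The function $\Delta$ is smooth. To see this, let $G(v,s)=\tilde A(s)+\tilde B(H(v)-K(s))+C(v)$ and fix $v_0$. Since $e^{G(v_0,\cdot)}$ is integrable, $\partial_sG(v_0,s_0)\neq0$ for some $s_0$. Choose $u_0$ with $\psi(u_0)+\Delta(v_0)=s_0$. The implicit function theorem applies to

$$G\big(v,\psi(u_0)+\Delta(v)\big)=A(u_0)+B(v-u_0),$$

and shows that the continuous function $\Delta$ is smooth near $v_0$.

Consequently $T(u,w)=(K(s),r)$ is a diffeomorphism of $\mathbb R^2$. By Lemma A.1, it carries the distribution of $(u,w)$ to that of $(\tilde u,\tilde w)$. In particular, the two components of $T(u,w)$ are independent.

**Lemma A.3.** *Let $a$ be either of the coordinates $u,w$. At least one of the following holds.*

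*(I) $\Delta=0$ and $T(u,w)=(cu+c_1,cw+c_2)$ for some constants with $c>0$.*

*(II) On some nonempty open set, the differential $da$ is proportional to neither $ds$ nor $dr$.*

*Proof.* Suppose that (II) fails. The closed sets $\{da\wedge ds=0\}$ and $\{da\wedge dr=0\}$ then cover the plane. They are disjoint, because $T$ is a diffeomorphism. By connectedness, one of them is the whole plane.

So one component of $T$ is a function $\alpha(a)$ of $a$ alone, and $\alpha'\neq0$. Let $b$ be the other coordinate. The other component of $T$ is $H(a+b)-\alpha(a)$. It is independent of $\alpha(a)$, and hence of $a$.

This component is strictly increasing in $b$, and $b$ is independent of $a$. Its conditional $p$-quantile given $a$ is therefore $H(a+b_p)-\alpha(a)$, where $b_p$ is the $p$-quantile of $b$. By independence and continuity, this does not depend on $a$. As $p$ varies, $b_p$ covers $\mathbb R$, so

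$$H(a+b)=\alpha(a)+\beta(b)$$

for some function $\beta$. Taking the mixed derivative gives $H''=0$. Thus $H,\alpha,\beta$ are affine with a common slope $c>0$.

There are now two cases. If $K(s)=cw+c_1$, then $\Delta(u+w)=\tilde\psi(cw+c_1)-\psi(u)$. The mixed derivative gives $\Delta''=0$, so $\psi$ is affine, contrary to Assumption 2.1(iv). If $K(s)=cu+c_1$, then $\Delta(u+w)=\tilde\psi(cu+c_1)-\psi(u)$ does not depend on $w$. So $\Delta=0$, and (I) holds. ∎

### A.3 Counting Taylor coefficients

The next lemma is a version, with variable coefficients, of Bol's bound on the rank of a planar web. That bound has its origin in the elimination method of Abel (1823); see Pereira and Pirio (2015). We include a proof.

**Lemma A.4.** *Let $p_i$ and $c_{ij}$, for $1\le i\le I$ and $0\le j<n_i$, be smooth near the origin of $\mathbb R^2$, with $p_i(0)=0$. Suppose that the differentials $dp_i(0)$ are nonzero and pairwise non-proportional. Suppose also that, for each $i$, the Wronskian of $(c_{ij})_j$ along the curve $p_i=0$ is nonzero at the origin. Put $N=\sum_in_i$.*

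*Then the families $(F_{ij})$ of formal power series in one variable for which*

$$\sum_{i,j}c_{ij}\,F_{ij}(p_i)=0\tag{A.5}$$

*holds as a formal power series form a real vector space of dimension at most $N(N-1)/2$.*

*Proof.* Let $\lambda_i=dp_i(0)$, and choose a linear form $\tau_i$ not proportional to it. Expand $c_{ij}=\sum_{l\ge0}c_{ijl}(p_i)\tau_i^l$. By the Wronskian condition, the matrix $(c_{ijl})_{j,l<n_i}$ is invertible over the ring of power series in one variable. After an invertible linear change of $(F_{ij})_j$, we may therefore assume that $c_{ij}-\tau_i^j$ is divisible by $\tau_i^{n_i}$.

Let $\mathcal F_n$ be the space of solutions in which $F_{ij}(t)$ is divisible by $t^{n-j}$ whenever $j\le n$. Then $\mathcal F_0$ is the space of all solutions, and $\bigcap_n\mathcal F_n=\{0\}$. For a solution in $\mathcal F_n$, let $b_{ij}$ be the coefficient of $t^{n-j}$ in $F_{ij}$. The terms of degree $n$ in (A.5) give

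$$\sum_i\ \sum_{j<\min(n_i,\,n+1)}b_{ij}\,\lambda_i^{n-j}\tau_i^j=0.\tag{A.6}$$

The solution lies in $\mathcal F_{n+1}$ exactly when all these $b_{ij}$ vanish.

Let $N_n\le N$ be the number of terms in (A.6). Linear functionals $\mathcal L$ on binary forms of degree $n$ correspond bijectively to homogeneous polynomials $\lambda\mapsto\mathcal L(\lambda^n)$ of degree $n$. The functional annihilates all the forms in (A.6) exactly when this polynomial vanishes to order $\min(n_i,n+1)$ at each $\lambda_i$. The annihilator therefore has dimension $\max(n+1-N_n,0)$.

So the forms in (A.6) have rank $\min(N_n,n+1)$, and

$$\dim(\mathcal F_n/\mathcal F_{n+1})\le\max(N-n-1,0).$$

Summing over $n$ proves the lemma. ∎

To apply this linear result to the nonlinear equation (A.4), we apply field derivations to Taylor coefficients, a device familiar from Ax (1971). A *derivation* of a field $\mathbb K$ is an additive map $\delta:\mathbb K\to\mathbb K$ with $\delta(bb')=b\,\delta b'+b'\,\delta b$. If $b_1,\dots,b_n\in\mathbb K\subset\mathbb R$ are algebraically independent over $\mathbb Q$, there are derivations $\delta_1,\dots,\delta_n$ of $\mathbb K$ with $\delta_ib_j=1\{i=j\}$ (Lang, 2002, Chapter VIII, §5).

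**Lemma A.5.** *If (II) holds with $a=w$, then $\log f_w$ is special. If (II) holds with $a=u$, and $\log f_w$ is affine on no interval, then $\psi$ and $\log f_u$ are both special.*

*Proof. Step 1: linearization.* Fix a base point $(u_0,w_0)$, and let bars denote increments from it. Consider the Taylor series of the nine functions

$$A,\ \psi,\ B,\ \Delta,\ H,\ C,\ \tilde A,\ K,\ \tilde B$$

at the corresponding values of their arguments. Let $\mathbb K$ be the field generated by all their coefficients, and let $\delta$ be a derivation of $\mathbb K$. For each of the nine functions $F$, write $F^\delta$ for the series obtained by dropping the constant term and applying $\delta$ to the remaining coefficients.

Subtract from (A.4) its value at the base point, expand in $(\bar u,\bar w)$, and apply $\delta$ to every coefficient. The chain rule for formal series gives

$$\delta\bar s=\psi^\delta(\bar u)+\Delta^\delta(\bar v),\qquad \delta\bar r=H^\delta(\bar v)-K^\delta(\bar s)-K'(s)\,\delta\bar s.$$

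Put $P=\tilde B'(r)$ and $L=\tilde A'(s)-K'(s)\tilde B'(r)$. We obtain

$$B^\delta(\bar w)+\big[A^\delta(\bar u)-L\,\psi^\delta(\bar u)\big]=\big[\tilde A^\delta(\bar s)-P\,K^\delta(\bar s)\big]+\tilde B^\delta(\bar r)+\big[C^\delta(\bar v)+P\,H^\delta(\bar v)+L\,\Delta^\delta(\bar v)\big].\tag{A.7}$$

This has the form (A.5), with nine terms whose coefficients do not depend on $\delta$. Up to sign, the coefficients are grouped by argument as follows.

| Argument | $w$ | $u$ | $s$ | $r$ | $v$ |
|---|---|---|---|---|---|
| Coefficients | $1$ | $1,\,L$ | $1,\,P$ | $1$ | $1,\,P,\,L$ |

*Step 2: choice of the base point.* We shrink the open set in (II) finitely many times, so that Lemma A.4 applies at each of its points. All five arguments have nonvanishing differentials.

If $a=u$, first shrink the set so that $B''(w)\ne0$ on it. Differentiating (A.4) in $u$ with $v$ fixed gives

$$L=\frac{A'(u)-B'(w)}{\psi'(u)}.$$

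So the Wronskian of $(1,L)$ along the lines $u=\text{constant}$ is $-B''(w)/\psi'(u)$, which is nonzero.

Next, shrink the set so that the differentials of any two arguments are proportional either everywhere or nowhere on it. In the first case each argument is locally a smooth function of the other, and we merge their groups. The group of $a$ is never merged. This follows from (II) and from the fact that $du,dw,dv$ are pairwise non-proportional.

Finally, in each group retain a largest subfamily of coefficients whose Wronskian along the level curves of the argument is not identically zero. Shrink the set so that this Wronskian is nowhere zero. Along each level curve, a discarded coefficient solves the linear differential equation for which the retained ones are a fundamental system. Locally it is therefore a linear combination of them. The weights are smooth by Cramer's rule, and depend only on the argument of the group. The discarded terms in (A.7) can thus be absorbed into the retained ones. Nothing is discarded from the group of $a$.

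At every point of the resulting nonempty open set $\Omega$, Lemma A.4 applies to (A.7) with $N\le9$. The series in the group of $a$ have not been altered. As $\delta$ ranges over all derivations of $\mathbb K$, they therefore lie in a fixed real vector space of dimension at most $9\cdot8/2=36$.

*Step 3: conclusion.* Let $a=w$ and $(u_0,w_0)\in\Omega$. If $B'(w_0),\dots,B^{(37)}(w_0)$ were algebraically independent over $\mathbb Q$, suitable derivations would give 37 linearly independent series $B^\delta$. This contradicts Step 2.

Hence at every $w_0$ in some interval, $Q(B'(w_0),\dots,B^{(37)}(w_0))=0$ for some nonzero integer polynomial $Q$. There are countably many $Q$, and each defines a closed set of points $w_0$. By Baire's theorem, a single $Q$ works on a subinterval. So $B=\log f_w$ is special.

Let $a=u$. The same argument, applied to the pair $(A^\delta,\psi^\delta)$, shows that the field generated by

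$$\big\{A^{(j)}(u_0),\ \psi^{(j)}(u_0):\ j\ge1\big\}$$

has transcendence degree at most 36 for every $u_0$ in some interval. This field contains all derivatives of positive order of $\psi$ and of $\log f_u=A+\log|\psi'|$ at $u_0$. By Baire's theorem again, both functions are special. ∎

### A.4 Completion of the proof

Lemma A.1 identifies the distribution of $\xi$. If $\psi$ is not a diffeomorphism of $\mathbb R$, Lemma A.2 gives $\Delta=0$, so $\tilde g=g$ and $\tilde m=m$.

Otherwise condition (b) or (c) holds, and $\tilde\psi$ is also a diffeomorphism by Lemma A.2. Take $a=w$ under (b), and $a=u$ under (c). Lemma A.5 excludes alternative (II) of Lemma A.3, so (I) holds. Thus $\Delta=0$, and $(\tilde u,\tilde w)$ is distributed as $(cu+c_1,cw+c_2)$. Moreover,

$$\tilde\psi(cu+c_1)=\psi(u),\qquad \tilde\Lambda(cv+c_1+c_2)=\Lambda(v).$$

This proves parts (1) and (2). Condition (iv) on the rival was used only in Lemma A.1, so the last statement of that lemma gives part (3). ∎
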